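# THE LIMIT LEMMA ON CLASSES AND ARITHMETICAL TRUTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terwijn proved that on a Stone compact class of sets, a sentence of arithmetic is learnable in the limit exactly when it is $\Delta_2$. On such a class, however, every sentence is equivalent to a quantifier-free one. We construct a closed class on which the arithmetical hierarchy does not collapse and the Borel complexity of every sentence equals its quantifier complexity. If only finitely many levels are to be separated, the class can be axiomatized by one sentence. The trees of these classes are computable from true arithmetic. This is optimal up to arithmetical equivalence: if the limit lemma holds on a $G_\delta$ class and some sentence is unlearnable there, then the tree of the class defines arithmetical truth.

## §1. Introduction.

Osherson, Stob, and Weinstein [9] showed that the sentences whose truth can be learned in the limit on the countable models of a first order theory are those that are $\Delta_2$ over the theory. The learner need not be computable. Terwijn [11] studied what remains of this when the models are replaced by a class $\mathcal A\subseteq2^\omega$. We first recall his setting.

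A *sentence* is a first order sentence of arithmetic with an extra unary predicate, interpreted by a set $X\subseteq\omega$. Put $\varphi(\mathcal A)=\{X\in\mathcal A:X\models\varphi\}$. We say that $\varphi$ is $\Sigma_k$ *on* $\mathcal A$ if it agrees there with a $\Sigma_k$-sentence. We say that it is $\mathbf\Sigma^0_k$ *on* $\mathcal A$ if $\varphi(\mathcal A)$ belongs to the Borel class $\mathbf\Sigma^0_k$ of the subspace $\mathcal A$. The same conventions apply to $\Pi$ and $\Delta$.

A sentence is *learnable* on $\mathcal A$ if there is a partial continuous functional $\Phi$ such that $\lim_s\Phi^X(s)$ is its truth value for all $X\in\mathcal A$. By the relativized form of [11, Proposition 3.2], this is the same as being $\mathbf\Delta^0_2$ on $\mathcal A$. We say that $\mathcal A$ *satisfies the limit lemma* if every sentence learnable on $\mathcal A$ is $\Delta_2$ on $\mathcal A$. The class $2^\omega$ does not, as the sentence "$\min X$ exists and lies in $0''$" shows.

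The *Stone topology* is generated by the classes $\varphi(2^\omega)$. Unless it is named, topological terms refer to the usual topology.

THEOREM 1.1. (Terwijn [11, Theorem 3.3]) *Every Stone compact class satisfies the limit lemma.*

We observe in Proposition 2.1 that on a Stone compact class all sentences are learnable and all are $\Delta_2$. The question is therefore whether the limit lemma can hold where some sentences are unlearnable. We show that it can, together with its analogues at all finite levels. Let $T(\mathcal A)$ be the tree of initial segments of members of $\mathcal A$.

THEOREM 1.2. *For every $n$ with $1\le n\le\omega$ there is a closed class $\mathcal A_n$ with $T(\mathcal A_n)\le_T0^{(\omega)}$ such that:*

(i) *for all $k\ge1$, every sentence that is $\mathbf\Sigma^0_k$ on $\mathcal A_n$ is $\Sigma_k$ on $\mathcal A_n$;*

(ii) *for all finite $k$ with $1\le k\le n$, some $\Sigma_k$-sentence is not $\mathbf\Pi^0_k$ on $\mathcal A_n$;*

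(iii) *if $n$ is finite, then $\mathcal A_n$ is the class of all sets satisfying a single sentence.*

For $n\ge2$, then, $\mathcal A_n$ satisfies the limit lemma and has an unlearnable sentence. No closed class with these two properties has an arithmetically simpler tree.

THEOREM 1.3. *Let $\mathcal A$ be a $G_\delta$ class that satisfies the limit lemma. If some sentence is not learnable on $\mathcal A$, then $0^{(\omega)}$ is arithmetical in $T(\mathcal A)$.*

Three earlier results are close to Theorem 1.2. Harrison-Trainor and Kretschmer [5] proved a model theoretic counterpart of (i): over a first order theory, infinitary connectives do not reduce the number of quantifier alternations needed to express a first order formula. Their proof uses elementary extensions, which are unavailable when the numbers must be standard. Louveau [7] proved that a hyperarithmetical $\mathbf\Sigma^0_k$ class is $\Sigma_k$ relative to a hyperarithmetical oracle. In (i) there is no oracle. Finally, a construction of Harrington (see [4, 10]) yields perfect classes that are defined by one sentence and are Stone compact. These satisfy (i) and (iii), but fail (ii) already for $k=1$.

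In section 2 we prove Theorem 1.3. In section 3 we recall Harrington's construction and introduce the finite configurations from which the classes $\mathcal A_n$ are built. In section 4 we prove Theorem 1.2 and derive a consequence for mind changes.

## §2. A lower bound.

We begin with the hypothesis of Theorem 1.1.

PROPOSITION 2.1. *A class is Stone compact if and only if it is closed and every sentence defines a relatively clopen subset of it. In that case every sentence is equivalent on the class to a quantifier-free sentence.*

PROOF. The Stone topology refines the usual topology, which is Hausdorff. So the two agree on a Stone compact class, and the class is closed. Conversely, a closed class on which they agree is Stone compact. By compactness, a relatively clopen subset of a closed class is determined by finitely many bits. ⊣

An infinite set is *arithmetically cohesive* if no arithmetical set splits it into two infinite parts. Such sets measure what is needed to get past compactness at all.

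PROPOSITION 2.2. *For every $Z\subseteq\omega$ the following are equivalent:*

(i) *some closed class $\mathcal A$ with $T(\mathcal A)$ arithmetical in $Z$ satisfies the limit lemma and is not Stone compact;*

(ii) *some arithmetically cohesive set is arithmetical in $Z$.*

PROOF. (ii)⇒(i) Let $H$ be such a set and put $\mathcal A=\{\emptyset\}\cup\{\{m\}:m\in H\}$. Every sentence has the same truth value on almost all of these singletons, so on $\mathcal A$ it is a Boolean combination of $\Sigma_1$-sentences. The sentence $X\ne\emptyset$ is not clopen on $\mathcal A$.

(i)⇒(ii) Take a prenex sentence that is not clopen on $\mathcal A$ and has as few quantifiers as possible. Negating it if necessary, write it as $\exists x\,\psi(x)$. Each instance $\psi(m)$ is clopen on $\mathcal A$. Hence the set $V$ of numbers that are the least witness for some member of $\mathcal A$ is infinite.

For $m\in V$, a member $X_m$ with least witness $m$ can be found among the leftmost paths above the nodes of $T(\mathcal A)$. So $B=V\oplus\bigoplus_{m\in V}X_m$ can be taken arithmetical in $Z$.

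If $S$ is arithmetical, the sentence "the least witness exists and lies in $S$" is open on $\mathcal A$. It is therefore learnable, and so $\Sigma_2$ on $\mathcal A$. Evaluating it at the $X_m$ shows that $S\cap V$ is $\Sigma_2$ in $B$. The usual construction of a cohesive set gives an infinite subset of $V$, arithmetical in $B$, that is not split by any set $\Sigma_2$ in $B$. This subset is arithmetically cohesive. ⊣

PROOF OF THEOREM 1.3. Write $T=T(\mathcal A)$. Fix a standard uniformly computable list of binary trees $R_e$, so that each $\Sigma_2$-sentence defines the union of a c.e. subfamily of the classes $P_e=[R_e]$. Let $w_e(X)$ be the least $l$ with $X{\restriction}l\notin R_e$, or $\infty$ if there is none.

Take an unlearnable prenex sentence with as few quantifiers as possible. We may assume it has the form $\varphi=\exists x\,\psi(x)$. Every $\psi(m)$ is learnable, hence $\Sigma_2$ on $\mathcal A$. So $\varphi(\mathcal A)$ is a union of classes $P_e\cap\mathcal A$.

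By Baire's theorem [6, Theorem 24.15], a two-valued function on a Polish space that is not of Baire class 1 has a restriction to a nonempty closed set with no point of continuity. Thus $\varphi$ and $\neg\varphi$ are both dense in some nonempty relatively closed $\mathcal P\subseteq\mathcal A$. Fix $a$ such that $P_a\cap\mathcal A\subseteq\varphi(\mathcal A)$ and $P_a$ meets $\mathcal P$.

Call a pair $(y,e)\in\omega^2$ *unbounded* if $w_e$ takes arbitrarily large finite values on $\{X\in\mathcal A:w_a(X)=y\}$. We claim that there are unbounded pairs with $y$ arbitrarily large. Choose $X_1\in\neg\varphi(\mathcal P)$ close to a point of $P_a\cap\mathcal P$, so that $y=w_a(X_1)$ is finite and as large as we like. Choose $X_2\in\varphi(\mathcal P)$ extending $X_1{\restriction}y$, and choose $e$ with $X_2\in P_e\cap\mathcal A\subseteq\varphi(\mathcal A)$. The members of $\neg\varphi(\mathcal P)$ close to $X_2$ show that $(y,e)$ is unbounded.

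Let $g(x)$ be the least value of $\max(y,e)$ over unbounded pairs with $y\ge x$. Then $g\le_TT''$. We find a set $Z$, arithmetical in $T$, such that every arithmetical function is majorized by a $Z$-computable one. If $g$ dominates all arithmetical functions, take $Z=T''$. Otherwise there is an increasing arithmetical $f$ with $g(x)\le f(x)$ infinitely often. Then there are unbounded pairs $(y,e)$ with $e\le f(y)$ and $y$ arbitrarily large. We show that $Z=T'\oplus f$ works.

Let $h$ be increasing and arithmetical, and let $\chi$ be the sentence
$$\exists y\,\big[\,w_a(X)=y\ \wedge\ \exists e\le f(y)\ \ h(y)<w_e(X)<\infty\,\big].$$
It defines an open class, so it is learnable. By the limit lemma, $\chi(\mathcal A)=\bigcup_{i\in I}P_i\cap\mathcal A$ for a c.e. set $I$.

For every $x$, the class $\{X\in\chi(\mathcal A):w_a(X)\ge x\}$ is nonempty and open in $\mathcal A$. By the Baire category theorem there are $\sigma\in T$ and $i\in I$ such that $\sigma$ determines a finite value $y\ge x$ of $w_a$, and all extensions of $\sigma$ in $T$ lie in $R_i$. Given $x$, the oracle $T'$ finds such a pair.

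Now, for each $e\le f(y)$ in turn, extend $\sigma$ within $T$ so as to leave $R_e$, if this is possible. Let $\sigma'$ be the result, and let $X\in\mathcal A$ extend it. Then $X\in P_i$, so $X\models\chi$. Every finite value $w_e(X)$ with $e\le f(y)$ is at most $|\sigma'|$. Hence $h(x)\le h(y)<|\sigma'|$, and $\sigma'$ was computed from $x$ by $T'\oplus f$.

In either case $Z$ computes every $0^{(m)}$, by induction on $m$: it computes a bound for the settling time of the enumeration of $0^{(m+1)}$ relative to $0^{(m)}$. Enderton and Putnam [3] proved that any $Z$ computing all $0^{(m)}$ satisfies $0^{(\omega)}\le_TZ''$. ⊣

## §3. Chains.

We now work in Baire space $\omega^\omega$, with cylinders $[\tau]$. A set is *simple*, of *depth* $d$, if it is the union of an arithmetical family of cylinders of length $d$. It is coded by $d$ and a formula for the family. Simple sets are clopen and form a Boolean algebra.

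A *treemap* is a map $F$ on strings with $F(\emptyset)=\emptyset$ and $F(\tau^\frown m)\sqsupseteq F(\tau)^\frown m$. It acts on paths by taking unions. The next lemma is Harrington's. We follow Simpson's proof [10, Lemma 3.3], and include the argument because we need the bound on the depth in (b).

LEMMA 3.1. *Let $Q\subseteq\omega^{<\omega}$ be a nonempty tree with $Q\cap\omega^{\le d}$ computable from $0^{(d)}$ uniformly in $d$. Uniformly in an index for $Q$ there is a treemap $F$ on $\omega^{<\omega}$, with $F{\restriction}\omega^d$ uniformly computable from $0^{(d)}$, such that:*

(a) *$F([Q])$ is a $\Pi^0_1$ class;*

(b) *from an arithmetical formula $\alpha$ one can compute a code for a simple set $W$ such that $\alpha(F(G))\Leftrightarrow G\in W$ for all $G\in[Q]$.*

PROOF. We define uniformly $0^{(k)}$-computable trees $Q_k$ that agree with $Q$ up to length $k$. By the recursion theorem, the definition of $Q_k$ may use an index for $Q_{k+1}$.

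Let $J_k$ be the following $0^{(k+1)}$-computable treemap. It is the identity up to length $k$. For $|\tau|=k+e$, let $J_k(\tau^\frown m)$ be the first $\rho\sqsupseteq J_k(\tau)^\frown m$ such that machine $e$ halts with oracle $\rho\oplus0^{(k)}$. If there is none, let it be $J_k(\tau)^\frown m$.

The downward closure $S_k$ of $J_k(Q_{k+1})$ is $0^{(k+1)}$-computable, and $[S_k]=J_k([Q_{k+1}])$. Let $(S_{k,t})_t$ be its standard $0^{(k)}$-computable approximation, which is defined whatever index is used. Let $u_k(\sigma)$ be the least $t\ge|\sigma|$ such that all initial segments of $\sigma$ lie in $S_{k,t}$. This partial function has a $0^{(k)}$-computable graph and is defined on $S_k$. It is undefined on all sufficiently long initial segments of any sequence outside $[S_k]$.

Obtain $I_k(\sigma)$ from $\sigma$ by inserting $u_k(\sigma{\restriction}l)$ after the $l$-th entry, for each $l$ with $k<l\le|\sigma|$. Let $Q_k$ consist of the strings whose initial segments of length at most $k$ lie in $Q$ and which have correct values at all positions reserved for insertions. This is a $0^{(k)}$-computable tree for any index, so the recursion is legitimate. The treemap $F_k=I_k\circ J_k:Q_{k+1}\to Q_k$ is the identity up to length $k$ and maps $[Q_{k+1}]$ onto $[Q_k]$.

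For $\tau\in Q$ of length $d$, put $F(\tau)=F_0\circ\dots\circ F_{d-1}(\tau)$. For $\tau^\frown m\notin Q$, put $F(\tau^\frown m)=F(\tau)^\frown m$. The paths $G\in[Q]$ correspond to the sequences of paths $G_k\in[Q_k]$ with $G_k=F_k(G_{k+1})$, through
$$G{\restriction}k=G_k{\restriction}k,\qquad G_k=\bigcup_{d>k}F_k\circ\dots\circ F_{d-1}(G{\restriction}d).$$
Here $G_0=F(G)$. Hence $F([Q])=[Q_0]$, which proves (a).

A $\Sigma_1$ statement about $G_k\oplus0^{(k)}$ says that some machine $e$, found effectively, halts with oracle $J_k(G_{k+1})\oplus0^{(k)}$. The oracle $0^{(k+1)}$ decides this from $G_{k+1}{\restriction}(k+e+1)$. So for $j\ge1$, a $\Sigma_{j+1}$ statement about $G_k\oplus0^{(k)}$ translates into a $\Sigma_j$ statement about $G_{k+1}\oplus0^{(k+1)}$. After finitely many translations, $\alpha(G_0)$ becomes a $\Sigma_1$ statement. It is then decided by $0^{(k+1)}$ from $G_{k+1}{\restriction}d$, for some $k<d$ computed from $\alpha$. Finally, $0^{(d)}$ computes $G_{k+1}{\restriction}d$ from $G{\restriction}d$. ⊣

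We next interpret sequences as instructions for building a set. The conditions used are those of Miller's forcing with labelled trees [8], in a slightly different form.

A *node* is a pair $(h,i)\in\omega^2$, and $h$ is its *height*. The *children* of $(h+1,i)$ are the nodes $(h,\langle i,j\rangle)$, where $\langle\cdot,\cdot\rangle$ is Cantor's pairing function. For each node $v$ define a sentence $\theta_v$ as follows. The sentence $\theta_{(0,i)}$ is $i\in X$. For $v$ of positive height $h$, $\theta_v$ is the $\Sigma_h$-sentence saying that $\theta_u$ fails for some child $u$ of $v$.

A *condition* labels finitely many nodes true or false, never making both a node and one of its children false. Two conditions are *compatible* if their union is a condition. For $k\ge1$:

- a *$k$-condition* has true labels only at heights $\le k$ and false labels only at heights $<k$;
- $p^k$ consists of the false labels of $p$ at heights $\le k$ and its true labels at heights $<k$.

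By convention, the only $0$-condition is $\emptyset$, and $p^0=\emptyset$. A $k$-condition is expressed by a $\Sigma_k$-sentence, and $p^k$ is a $(k+1)$-condition. Any label of $p$ that conflicts with a $k$-condition belongs to $p^k$. Therefore
$$\text{a $k$-condition compatible with $p^k$ is compatible with $p$.}\tag{1}$$

Fix $n$ with $1\le n\le\omega$. Call a condition *low* if its nodes have height at most $n$, and let $q_0,q_1,\dots$ list the low conditions effectively. Define conditions $p_\sigma$ for $\sigma\in\omega^{<\omega}$, starting from $p_\emptyset=\emptyset$. If $|\sigma|=l$, obtain $p_{\sigma^\frown m}$ from $p_\sigma$ in four steps.

1. Add $q_m$ if it is compatible with $p_\sigma$.
2. If $n$ is finite and $l=\langle a,b\rangle$, label $(n+2,l)$ true if $(\sigma^\frown m)(a)=b$, and false otherwise.
3. Label true all unlabelled $(h,i)$ with $h,i\le l$ and $h\le n+1$.
4. For each true node of positive height without a false child, label false its first child that is unlabelled and has no labelled child.

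Step 2 causes no conflict, since a node of height $n+1$ is made false only when its parent is already true.

For $Y\in\omega^\omega$, the union of the $p_{Y\restriction l}$ labels all nodes of height at most $n+2$. A node of positive height among these is true exactly when it has a false child. So the labels are the truth values of the $\theta_v$ at a set $X_Y$, which is uniformly computable from $Y$. If $n$ is finite, then
$$Y(a)=b\iff X_Y\models\theta_{(n+2,\langle a,b\rangle)}.\tag{2}$$

For the rest of this section, $F$ is any treemap with $F{\restriction}\omega^d$ uniformly computable from $0^{(d)}$. Put $r_\tau=p_{F(\tau)}$ and $\pi(G)=X_{F(G)}$. The map $\pi:\omega^\omega\to2^\omega$ is continuous. For low $q$, the set $[q]=\{G:\pi(G)\text{ satisfies }q\}$ is simple, by step 3. By step 1 and the definition of a treemap,
$$[q]\text{ meets }[\tau]\iff q\text{ is compatible with }r_\tau\iff\exists m\ \,q\subseteq r_{\tau^\frown m}.\tag{3}$$

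For finite $k\le n$, a *$k$-set* is a finite union of sets $[q]$ with $q$ a $k$-condition. Write $U\preceq_kV$ if every $k$-set that meets $U$ also meets $V$. This is a closure relation of the kind used by Louveau [7]. It is transitive, it follows from $U\subseteq V$, and it implies $U\preceq_hV$ for $h<k$. If $U\preceq_kV$ and $U\neq\emptyset$, then $V\neq\emptyset$. Since $k$-sets are closed under intersection,
$$U\preceq_kV\ \Longrightarrow\ U\cap S\preceq_kV\cap S\quad\text{for every $k$-set $S$.}\tag{4}$$

For simple $U,V$ with $U$ of depth $d$, let $D_k(U,V)$ be the union of all cylinders $[\rho]\subseteq U$ of length $d+1$ with $[\rho]\preceq_kV$. This is a simple subset of $U$, and $D_k(U,V)\preceq_kV$.

LEMMA 3.2. *The following hold for simple sets and finite $h,k$ with $1\le h,k\le n$.*

(a) *If $U\preceq_kV$, then $U\preceq_kD_{k-1}(V,U)$.*

(b) *If $U\preceq_kV_1\cup\dots\cup V_N$, then $U\preceq_h\bigcup_iD_k(U,V_i)$.*

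PROOF. (a) Let $q$ be a $k$-condition with $[q]$ meeting $U$. Choose $[\tau]\subseteq U$ with $q\subseteq r_\tau$. Then $q'=q\cup r_\tau^{k-1}$ is a $k$-condition and $[\tau]\subseteq[q']$, so $[q']$ meets $V$. By (3) there is $[\rho]\subseteq V$, of length one more than the depth of $V$, with $q'\subseteq r_\rho$. By (1) and (3), $[\rho]\preceq_{k-1}[\tau]$. Hence $[\rho]\subseteq[q]\cap D_{k-1}(V,U)$.

(b) Let $U$ have depth $d$. Let $q$ be an $h$-condition with $[q]$ meeting a cylinder $[\tau]\subseteq U$ of length $d$. Among the $k$-conditions $q'$ compatible with $q\cup r_\tau$, choose one for which $[q']$ meets as few of the $V_i$ as possible. By (3) there is $\rho=\tau^\frown m$ with $q\cup q'\subseteq r_\rho$. Since $[q']$ meets $U$, it meets some $V_i$. If $q''$ is any $k$-condition compatible with $r_\rho$, then $[q'\cup q'']$ meets this $V_i$, by minimality. So $[\rho]\subseteq[q]\cap D_k(U,V_i)$. ⊣

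DEFINITION 3.3. Consider a sequence $C=(U_0,k_1,U_1,\dots,k_m,U_m)$ of nonempty simple sets and integers with $1\le k_j\le n$. The $U_j$ are its *pieces*, $U_0$ is its *head*, the $k_j$ are its *links*, and $0,\dots,m$ are its *positions*. It is a *chain* if:

- (C1) $U_{j-1}\preceq_{k_j}U_j$ for $1\le j\le m$;
- (C2) if $i<j$ and $k$ is the least link between positions $i$ and $j$, then some $k$-set contains $U_j$ and misses $U_i$;
- (C3) $U_j\preceq_{k_j-1}U_{j-1}$ for $1\le j\le m$.

It is a *prechain* if (C1) and (C2) hold. To *shrink* it is to replace its pieces by subsets while keeping the links.

LEMMA 3.4. (a) *A prechain can be shrunk to a chain whose head is any prescribed nonempty simple subset of the old head.*

(b) *Given a simple set $W$, a prechain can be shrunk to a chain each of whose pieces is contained in $W$ or disjoint from $W$.*

PROOF. Shrinking preserves (C2). For (a), start from the prescribed $U_0'$ and put $U_j'=D_{k_j-1}(U_j,U_{j-1}')$. Then (C3) holds by definition, and (C1) by Lemma 3.2(a).

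For (b), put $\mathcal V_m=\{U_m\cap W,\ U_m\setminus W\}$. Let $\mathcal V_{j-1}$ consist of the sets
$$D_{k_j}(U_{j-1},V)\cap W\quad\text{and}\quad D_{k_j}(U_{j-1},V)\setminus W\qquad(V\in\mathcal V_j).$$
By Lemma 3.2(b) and downward induction, $U_j\preceq_h\bigcup\mathcal V_j$ for all finite $h\le n$. So $\mathcal V_0$ has a nonempty member. Each member of $\mathcal V_{j-1}$ is $\preceq_{k_j}$ the member of $\mathcal V_j$ from which it was defined. Following these members from left to right gives a prechain, to which we apply (a). ⊣

For positions of a chain and any $k\ge1$, write $i\le_kj$ if all links between $i$ and $j$ are $>k$, or if $i<j$ and all links between them are $\ge k$. We have
$$i\le_{k+1}j\ \Longrightarrow\ j\le_ki,\tag{5}$$
$$i\not\le_kj\ \Longrightarrow\ \text{some $\Sigma_k$-sentence is true on $\pi(U_i)$ and false on $\pi(U_j)$.}\tag{6}$$
For (6), use (C2) directly if $j<i$. If $i<j$, the least link between them is $<k$, and we negate the sentence given by (C2). In particular, distinct pieces have disjoint images under $\pi$.

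A chain $C'$ *refines* $C$ if it comes with a *projection* from its positions to those of $C$ such that, whenever $i'$ projects to $i$:

- (R1) $U'_{i'}\subseteq U_i$;
- (R2) if $i\le_hj$ in $C$, then $i'\le_hj'$ in $C'$ for some $j'$ that projects to $j$.

Shrinking gives a refinement, and refinements compose. We need two further kinds. The first creates links.

LEMMA 3.5. *Let $k,t\ge1$ be integers with $k\le n$. A chain with one piece has a refinement with $t$ links, all equal to $k$.*

PROOF. Take $[\tau]$ inside the piece. Choose distinct nodes $v_1,\dots,v_t$ of height $k$ such that $r_\tau$ labels none of them, their parents, or their children. Let $s_j$ be the condition making $v_i$ true for $i\le j$ and false for $i>j$. Put $U_j=[\tau]\cap[s_j]$ for $0\le j\le t$. These sets are nonempty by (3), and the sentences $\theta_{v_j}$ give (C2).

Suppose $q$ is a $k$-condition and $[q]$ meets $U_{j-1}$. Then $q\cup r_\tau\cup s_{j-1}$ is a condition. As $q$ has no false label at height $k$, it does not label $v_j$. So $q\cup r_\tau\cup s_j$ is a condition too, and $[q]$ meets $U_j$. This proves (C1). Now apply Lemma 3.4(a). Condition (R2) is trivial. ⊣

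We call this refinement a *$(k,t)$-start*. The second kind brings a later piece to the head. Its effect on the links resembles a step in Beklemishev's worm game [1].

LEMMA 3.6. *Let $C$ be a chain with $k_a=k$ and $k_1,\dots,k_{a-1}>k$. Let $b\ge a$ be maximal with $k_{a+1},\dots,k_b\ge k$. Then $C$ has a refinement of the following form.*

| | *positions project, in order, to* | *links* |
|---|---|---|
| $k=1$ | $a,\dots,m$ | $k_{a+1},\dots,k_m$ |
| $k>1$ | $a,\dots,b,\ 0,\dots,m$ | $k_{a+1},\dots,k_b,\ k-1,\ k_1,\dots,k_m$ |

PROOF. If $k=1$, delete the pieces before $U_a$. Then (R2) holds, because $j<a\le i$ excludes $i\le_hj$.

Let $k>1$. By (C2) there is a $k$-condition $q$ such that $[q]$ meets $U_a$ and misses $U_0$. Choose $[\tau]\subseteq U_a$ with $q\subseteq r_\tau$, and put $E=[r_\tau^{k-1}]$. A label of $q$ outside $r_\tau^{k-1}$ is a true label at height $k-1$ or $k$. By step 4, its node has a false child in $r_\tau^{k-1}$. Hence $[\tau]\subseteq E\subseteq[q]$, and $E$ misses $U_0$. The complement of $E$ is a $(k-1)$-set, as one sees by reversing one label of $r_\tau^{k-1}$ at a time.

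Shrink the chain $U_a,\dots,U_b$ to a chain $U_a',\dots,U_b'$ with head $[\tau]$. By (C3), each $U_i'\preceq_{k-1}[\tau]$, so $U_i'\subseteq E$. Consider the sequence
$$U_a',\dots,U_b',\qquad U_0\setminus E,\dots,U_b\setminus E,\ U_{b+1},\dots,U_m$$
with the stated links. We refer to its two displayed parts as the front and the back.

At the new link, (C1) holds because $U_b'\subseteq U_b\preceq_{k-1}U_0=U_0\setminus E$, by (C3) for $C$. In the back, (C1) follows from (4) up to position $b$ and is inherited afterwards. In particular all the sets are nonempty.

Within either part, (C2) is inherited. Take a copy of $i$ in the front and a copy of $j$ in the back. If $j\le b$, the least link between them is $k-1$, and the complement of $E$ separates them as required. If $j>b$, the least link is the same as that between $i$ and $j$ in $C$, since $k_{b+1}\le k-1$. So we have a prechain, and we shrink it to a chain.

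For (R2), let $i'$ project to $i$, with $i\le_hj$. The only case to check is that $i'$ is in the front and $j\notin[a,b]$. If $j<a$, then $h<k_a=k$. If $j>b$, then $h\le k_{b+1}<k$. Let $j'$ be the copy of $j$ in the back. It lies to the right of $i'$, and each link between them is either at least $k-1$ or one of $k_{b+1},\dots,k_j$. All of these are at least $h$, so $i'\le_hj'$. ⊣

We call this refinement a *$k$-move*.

## §4. An example.

Let $F$ be as above, and let $W_0,W_1,\dots$ be simple sets with a computable list of codes. We will choose both at the end.

We build a finitely branching tree of chains. Each chain $C$ in the tree carries a binary string $\sigma_C$ such that its pieces lie in $\pi^{-1}[\sigma_C]$. Stage $0$ consists of the chain with the single piece $\omega^\omega$, carrying the empty string.

Let $C$ belong to stage $s$. List $C$ itself and the result of each move available for $C$. If $C$ has one piece, also list a $(k,t)$-start for all $1\le k,t\le s$ with $k\le n$. The successors of $C$ are obtained by shrinking the listed chains as follows.

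1. By (3), every cylinder has infinite image under $\pi$. So we can assign to the listed chains $C'$ pairwise incomparable proper extensions $\sigma_{C'}$ of $\sigma_C$, such that $\pi^{-1}[\sigma_{C'}]$ meets the head of $C'$. Intersect all pieces of $C'$ with this $1$-set. By (4), the result is a prechain.
2. By Lemma 3.4(b), make each piece contained in $W_s$ or disjoint from it.
3. By Lemma 3.4(a), make the head a cylinder of length greater than $s$.

Every question asked here is an arithmetical sentence about codes. So the construction is computable from $0^{(\omega)}$, uniformly in indices for $F$ and the $W_s$.

Let $K_s$ be the union of all pieces at stage $s$. Put $K=\bigcap_sK_s$ and $\mathcal A_n=\pi(K)$. The set $K$ is closed in $\omega^\omega$.

The next lemma is a true stage argument, cf. [2].

LEMMA 4.1. *Along every infinite branch $(C_s)$ of the tree there is an infinite set of stages at which the heads form a decreasing sequence of sets.*

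PROOF. If infinitely many $C_s$ have one piece, take those stages. Otherwise, discard an initial part of the branch so that no starts occur. The links are then bounded.

A *$k$-block* is a maximal interval of positions whose interior links are all $>k$. A *$k$-thread* is a choice of a $k$-block $B_s$ in each $C_s$ such that $B_{s+1}$ projects into $B_s$, and such that $B_s$ is the first $k$-block of $C_s$ for infinitely many $s$. For large $k$, blocks are single positions, so a $k$-thread proves the lemma. The whole chains form a $0$-thread. It remains to obtain a $k$-thread from a $(k-1)$-thread $(B_s)$.

Under shrinking, or an $h$-move with $h<k$, every $(k-1)$-block of the new chain is a copy of an old one. Under an $h$-move with $h\ge k$, the same holds for all new $(k-1)$-blocks but the first. That one arises from the old first $(k-1)$-block as follows.

- If $h=k$, the first $k$-block is removed.
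- If $h=k+1$, a new $k$-block is added in front, and it projects into the old first $k$-block.
- If $h>k+1$, the first $k$-block is enlarged, and it still projects into the old first $k$-block.

Let $c_s$ be the number of $k$-blocks in $B_s$, and number them $1,\dots,c_s$ from the right. In every case, block $x$ of $B_{s+1}$ projects into block $\min(x,c_s)$ of $B_s$. Moreover, $c_{s+1}=c_s$ unless $B_s$ is first in $C_s$.

Put $e_s=\min_{t\ge s}c_t$, and choose block $e_s$ of $B_s$. Since $e_s=\min(e_{s+1},c_s)$, each chosen block projects into the previous one. Given $s$, choose $u\ge s$ with $c_u=e_s$, and let $t\ge u$ be least such that $B_t$ is first in $C_t$. Then $c_t=c_u=e_s\le e_t\le c_t$. So the chosen block at stage $t$ is the first $k$-block of $C_t$. ⊣

LEMMA 4.2. (a) *$\mathcal A_n$ is closed, and $T(\mathcal A_n)\le_T0^{(\omega)}$.*

(b) *Every $G\in K$ lies in heads of arbitrarily late stages.*

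(c) *Every piece of every chain in the tree meets $K$.*

PROOF. On each branch, the heads given by Lemma 4.1 are nested cylinders of unbounded length. They determine a point $G'\in K$ with $\pi(G')=\bigcup_s\sigma_{C_s}$. Different chains of one stage carry incomparable strings. Hence
$$\mathcal A_n=\bigcap_s\ \bigcup_{C\text{ at stage }s}[\sigma_C].$$
Every chain has a successor, so $\sigma\in T(\mathcal A_n)$ if and only if $\sigma\sqsubseteq\sigma_C$ for some $C$ at stage $|\sigma|$. This proves (a).

For (b), the chains that have a piece containing $G$ form a branch. Let $G'$ be the point just constructed for this branch. Then $\pi(G)=\pi(G')$. Distinct pieces have disjoint images, so $G$ lies in every piece that contains $G'$.

For (c), let $j>0$ be a position of a chain, and let $k$ be the least link between $0$ and $j$. A $k$-move is available, with $a\le j\le b$. After this move, position $j-a$ projects to $j$. Repeating this, we reach a descendant whose head lies in the given piece. From there, follow the successors obtained by shrinking alone. Their heads are nested and determine a point of $K$. ⊣

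Thus every piece $U$ gives a nonempty clopen subset $U\cap K$ of the Polish space $K$. The following is a converse of (6) for arbitrary Borel sets of the same level.

LEMMA 4.3. *Let $i\le_kj$ in a chain $C$ of the tree, and let $S\subseteq2^\omega$ be $\mathbf\Sigma^0_k$. If $\pi^{-1}S$ is nonmeager in $U_i\cap K$, then it is nonmeager in $U_j\cap K$.*

PROOF. We use induction on $k$, for all chains at once.

If $k=1$, take $G\in U_i\cap K$ with $\pi(G)\in S$. Some descendant $C'$ of $C$ has $[\sigma_{C'}]\subseteq S$ and has a piece containing $G$. The position of that piece projects to $i$. By (R2), some piece of $C'$ is contained in $U_j$. It is also contained in $\pi^{-1}S$, and it meets $K$.

If $k>1$, there is a $\mathbf\Pi^0_{k-1}$ set $P\subseteq S$ with $\pi^{-1}P$ nonmeager in $U_i\cap K$. By the Baire property and Lemma 4.2(b), $\pi^{-1}P$ is comeager in $U'_{i'}\cap K$ for some descendant $C'$ and some position $i'$ projecting to $i$. By (R2), there is $j'$ projecting to $j$ with $i'\le_kj'$. By (5), $j'\le_{k-1}i'$. The induction hypothesis, applied to the complement of $P$, shows that $\pi^{-1}P$ is comeager in $U'_{j'}\cap K\subseteq U_j\cap K$. ⊣

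PROOF OF THEOREM 1.2. We first choose $F$ and the $W_s$. Let $\varphi_0,\varphi_1,\dots$ list all sentences. Consider any program $e$ that lists codes of simple sets, using true arithmetic as an oracle. Call a listed set *visible at $d$* if:

- it is listed within $d$ steps, by a computation that asks only about sentences with at most $d$ quantifiers;
- its depth is at most $d$, and its formula has at most $d$ quantifiers.

Let $Q^e$ be the tree of all $\tau$ such that, for every $d\le|\tau|$, the cylinder $[\tau{\restriction}d]$ is contained in every set visible at $d$. Then $Q^e$ satisfies the hypothesis of Lemma 3.1, uniformly in $e$, and $[Q^e]$ is the intersection of the listed sets.

Lemma 3.1 provides $F$ and, for the formula $X_Y\models\varphi_s$, a simple set $W_s$. With these data, our construction is a program that lists $K_0,K_1,\dots$, and its index is computable from $e$. By the recursion theorem, we can choose $e$ so that both programs list the same sets. Then $K=[Q^e]$. Hence $F(K)$ is a $\Pi^0_1$ class, and
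$$\pi(G)\models\varphi_s\iff G\in W_s\qquad(G\in K).$$
In particular, $\varphi_s$ has a constant truth value on $\pi(U\cap K)$ for each piece $U$ at stage $s+1$.

(i) Suppose that $\varphi_s$ is $\mathbf\Sigma^0_k$ on $\mathcal A_n$. Let $C$ be a chain at stage $s+1$. If $\varphi_s$ is true at position $i$ and false at position $j$, then $i\not\le_kj$, by Lemma 4.3. So (6) gives a $\Sigma_k$-sentence $\psi_{C,i,j}$ that is true on $\pi(U_i)$ and false on $\pi(U_j)$. On $\mathcal A_n$, the sentence $\varphi_s$ is equivalent to
$$\bigvee_{C\text{ at stage }s+1}\Big(\sigma_C\sqsubset X\ \wedge\bigvee_{i\text{ true}}\ \bigwedge_{j\text{ false}}\psi_{C,i,j}\Big).$$
All conjunctions and disjunctions here are finite, so this is equivalent to a $\Sigma_k$-sentence.

(ii) The branch that uses only shrinking consists of chains with one piece. So every $(k,t)$-start with $k\le n$ occurs in the tree. In a chain produced by a $(k,1)$-start we have $0\le_k1$. By (C2), some $\Sigma_k$-sentence is false on $\pi(U_0)$ and true on $\pi(U_1)$. By Lemma 4.3, its negation is not $\mathbf\Sigma^0_k$ on $\mathcal A_n$.

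(iii) Let $n$ be finite. By (2), $X\in\mathcal A_n$ if and only if the relation
$$\{(a,b):X\models\theta_{(n+2,\langle a,b\rangle)}\}$$
is the graph of a function $Y$ with $Y\in F(K)$ and $X=X_Y$. Since $F(K)$ is $\Pi^0_1$, this is expressed by one sentence. ⊣

On these classes, noncomputable learners do not even save mind changes. As in [11], a learner may begin with the hypothesis "?", and abandoning it is not counted.

COROLLARY 4.4. *Every sentence learnable on $\mathcal A_n$ has a computable learner whose worst-case number of mind changes on $\mathcal A_n$ is finite and is minimal among all continuous learners. These numbers are unbounded as the sentence varies.*

PROOF. Suppose $\varphi$ is constant on each $\pi(U_j\cap K)$ in some chain of the tree, and that its truth value changes $t$ times from left to right. Run any learner for $\varphi$ on a member of $\pi(U_0\cap K)$ until it is correct. The run so far is the same on an open neighbourhood. Since $0\le_11$, Lemma 4.3 gives a member of $\pi(U_1\cap K)$ in that neighbourhood. Continue the run on this member until it is correct again, and so on along the chain. This forces $t$ mind changes. For a $(1,t)$-start, it applies to the learnable sentence saying that an even number of the $\theta_{v_i}$ hold. This gives the second assertion.

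Now let $\varphi_s$ be learnable, and consider a chain $C$ at stage $s+1$. Positions in the same $1$-block are $\le_2$-comparable. Since both $\varphi_s$ and its negation are $\mathbf\Sigma^0_2$ on $\mathcal A_n$, Lemma 4.3 shows that $\varphi_s$ is constant on each $1$-block. By (6), membership in a given $1$-block or a later one is $\Sigma_1$ on $\mathcal A_n\cap[\sigma_C]$.

A computable learner first waits to see which $\sigma_C$ the input extends. It then outputs the truth value on the rightmost block whose $\Sigma_1$-sentence has been verified, beginning with the first block. Its mind changes are bounded by the number of changes of truth value along $C$, which matches the lower bound. ⊣

The table collects the results for closed classes that satisfy the limit lemma.

| **Further property of $\mathcal A$** | **Possible with $T(\mathcal A)$ arithmetical in $Z$ exactly when** |
|---|---|
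| not Stone compact | some arithmetically cohesive set is arithmetical in $Z$ |
| some sentence is unlearnable | $0^{(\omega)}$ is arithmetical in $Z$ |
| (i) and (ii) of Theorem 1.2 hold for all $k$ | $0^{(\omega)}$ is arithmetical in $Z$ |

The sentence defining $\mathcal A_n$ uses labels at height $n+2$, above all the links. We do not know whether one sentence can define a class that satisfies (i) and (ii) for all $k$ at once.
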